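# How Much Can a Meta-path Help? Minimax Regret of Bandits Smoothed by PathSim

Claude

*Autonomous unpublished manuscript*

Bandit algorithms assisted by a *heterogeneous information network* (HIN) model an arm's reward as $\beta$ times its own hidden score plus $1-\beta$ times a PathSim average of hidden scores. Zhang, Xie, and Lui argue that spreading this average over many arms lowers regret. We determine how much such spreading can guarantee. We consider one user, $N$ always-available arms, Gaussian noise, and a static network with a round-trip meta-path. We take the worst case over networks whose normalized similarities are at most $1/k$, where $\tau=N/k$ exceeds an absolute constant.

For $\beta=0$, the minimax regret over $T$ rounds is $\min\{T,\sqrt{NT},\sqrt\tau\,T^{3/4}\}$, up to a factor of order $\log^{1/4}(2NT)$. In particular, $k\le\sqrt N$ guarantees no more than a constant-factor gain at any horizon. For exponentially large $k$ and $T\ge\tau^4$, the regret is $\Theta(\tau^{2/3}T^{5/6})$.

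For general $\beta$, we determine the regret up to logarithms in $N$ and $T$ whenever $T\ge\tau^{10}$ and $k\ge T^2$. It is not monotone in $\beta$. For fixed $\tau$ and polynomial $N$, the exponent of $T$ rises from $3/4$ to $4/5$ as $\beta$ grows, falls back to $3/4$, and then rises to $1$.

CCS Concepts: • **Theory of computation** → **Online learning algorithms**

Additional Key Words and Phrases: Heterogeneous information network, PathSim, minimax regret, lower bounds

## 1 INTRODUCTION

A recommender with a large catalog cannot try every item, so it must transfer feedback between related items. An HIN supplies such relations through meta-paths. For example, "user→business→category→business" relates businesses that share categories.

The HUCB algorithm of Zhang, Xie, and Lui [16] builds one base bandit for each meta-path. Under an arm-centric meta-path, the reward of an arm mixes its own score with an average of scores weighted by PathSim [10]. Their regret bound [16, Theorem 4] has one term of order $\sqrt T$ per arm, and the mixing weights appear squared inside logarithms. Since the weights of an arm sum to one, spreading them makes the bound smaller. This is their theoretical case for using the network.

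This article asks how far that case can be strengthened by any algorithm. Suppose that no normalized similarity exceeds $1/k$. If the arms form $\tau=N/k$ disjoint categories and $\beta=0$, the problem is a $\tau$-armed bandit with regret $O(\sqrt{\tau T})$. One might hope for the same rate in general.

We show that overlapping categories rule this out, although a polynomial gain can survive because PathSim is positive semidefinite. The self-weight $\beta$ then plays two opposing roles. Own scores can mask the evidence that promising arms give about each other. They also let the learner read the hidden scores of poor arms, at the price of playing them.

Our contributions, all in the static setting of Section 2, are the following.

- We give an elimination algorithm whose regret depends on $N$ only through $\tau$ and $\log N$ (Theorem 4).
- For $\beta=0$, we prove a lower bound that matches the better of this algorithm and a network-blind one, up to a logarithmic factor. It gives a threshold at $k=\sqrt N$ (Theorem 5).
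- For $T\ge\tau^{10}$ and $k\ge T^2$, we match the upper bound for every $\beta$, up to logarithms. This yields the non-monotone exponent (Theorem 6 and Corollary 7).
- For $\beta=0$, $T\ge\tau^4$, and exponentially large $k$, we find the rate up to constants (Theorem 8).

Section 2 gives the model and Section 3 the results. Section 4 contains the proofs, Section 5 discusses earlier work, and Section 6 concludes.

## 2 PROBLEM FORMULATION

We first recall the similarity and reward model of [16], and then define the minimax regret. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Similarities Induced by a Meta-path

*Definition 1 (Round-trip meta-path).* An arm-centric meta-path is *round-trip* if, after its first step "user→arm", it walks to a middle node type and returns along the same relations reversed.

Let $W_a$ be the vector that counts path instances from arm $a$ to each node of the middle type, and assume $W_a\ne0$. PathSim, its row sums, and its row normalization are

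$$S_{ab}=\frac{2\langle W_a,W_b\rangle}{\|W_a\|^2+\|W_b\|^2},\qquad k_a=\sum_bS_{ab},\qquad \bar S_{ab}=\frac{S_{ab}}{k_a}.$$

Since $0\le S_{ab}\le S_{aa}=1$, we have $1\le k_a\le N$.

*Definition 2 (Spread).* The network is *$k$-spread* if $k_a\ge k$ for every arm. Equivalently, no entry of $\bar S$ exceeds $1/k$. We write $\tau=N/k$.

### 2.2 Rewards and Minimax Regret

We consider one user. The network and the contextual vectors are fixed, and every arm is available in every round. The reward model of [16, Equation (3)] then has mean vector

$$f=Mg,\qquad M=\beta I+(1-\beta)\bar S,$$

where $\beta\in[0,1]$ and $g_a=(\mathbf x_a,\mathbf v_a)^T\theta_u$ is the own score of arm $a$. We normalize $g\in[-1,1]^N$. One hidden feature per arm suffices to produce every such $g$: let $\theta_u$ select that feature.

In round $t$, the learner plays $a_t$ and observes $y_t=f(a_t)+\epsilon_t$, with independent standard Gaussian noise. It knows the network, the meta-path, $\beta$, and $T$, but not $g$. Define

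$$R(T)=\mathbb E\sum_{t=1}^T\big(\max_af(a)-f(a_t)\big),\qquad R^*=\sup_{\text{network}}\ \inf_{\text{learner}}\ \sup_g R(T).$$

The outer supremum is over $k$-spread networks on $N$ arms with a round-trip meta-path. Ignoring the network and running MOSS [6, Theorem 9.1] gives

$$R^*\le C\min\{T,\sqrt{NT}\}.\tag{1}$$

**Remark.** The learner is told which meta-path generates the rewards. Our lower bounds therefore also apply to ensembles such as HUCB, which must learn it.

## 3 ALGORITHM & THEORETICAL ANALYSIS

We first present the algorithm and its guarantee, and then the lower bounds. The rates are expressed through

$$\Psi(\varepsilon)=\varepsilon^{1/4}+\beta+\min\Big\{\sqrt{\beta\tau},\ \varepsilon^{1/5},\ (\varepsilon/\beta)^{1/3}\Big\},$$

with the convention $1/0=\infty$.

### 3.1 An Elimination Algorithm for One Meta-path

The matrix $S$ is positive semidefinite, because

$$S_{ab}=2\int_0^\infty\big\langle e^{-t\|W_a\|^2}W_a,\ e^{-t\|W_b\|^2}W_b\big\rangle\,dt.$$

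Write $S_{ab}=\langle\phi_a,\phi_b\rangle$ with unit vectors $\phi_a$, and work in their span. Let $\mu$ be the uniform distribution on arms, and define

$$x_a=(1-\beta)\frac N{k_a}\phi_a,\quad \theta(g)=\mathbb E_\mu[g_a\phi_a],\quad \Sigma=\mathbb E_\mu[\phi_a\phi_a^T],\quad \Gamma=\beta I+\mathbb E_\mu[\phi_ax_a^T].$$

Then $\|x_a\|\le\tau$ and $\operatorname{tr}\Sigma=1$. If $h_a^T$ denotes row $a$ of $(1-\beta)\bar S$, then

$$f(a)=\beta g_a+h_a^Tg,\qquad h_a^Tg=\langle x_a,\theta(g)\rangle.$$

A batch consists of $s$ samples from a design $\pi$ on a set $B$ of active arms and $u$ samples from $\mu$. The uniform samples deliberately include eliminated arms. Let

$$K=(\Sigma^{-1}+u\Gamma\Sigma^{-1}\Gamma)^{-1},\qquad s'=(1/s+\beta^2)^{-1},\qquad V_\pi=K^{-1}+s'\sum_a\pi_ax_ax_a^T.$$

Choose $\pi$ to maximize $\log\det V_\pi$ over distributions on $B$, and set

$$Q=\operatorname{diag}(\mu+\pi)+M^T\operatorname{diag}(s\pi+u\mu)M,\qquad w^2=\max_{a\in B}h_a^TQ^{-1}h_a.\tag{2}$$

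**Lemma 3.** *If $\beta\le1/2$, then*

$$w^2\le\min\Big\{\frac\tau2\Big(s^{-1/2}+\min\{\beta,u^{-1/2}\}\Big),\ \frac{2\tau^2}{u\beta}\Big\}.$$

---

**ALGORITHM 1:** Elimination with uniform probes

**Input:** an initial set $B_1$ of arms (by default, all arms).

**Init:** let $L$ be the least odd integer that is at least $8\ln(|B_1|T^2)$, and let $\rho(s)=\min\{1,\Psi(\tau^2/s)\}$.

For $i=1,2,\dots$, until $T$ rounds are used:

1. Set $s=2^i$ and $u=\lceil s\rho(s)\rceil$. Compute $\pi$, $Q$, and $w$ for $B=B_i$.
2. Play $L$ batches, each with $s$ independent draws from $\pi$ and $u$ from $\mu$.
3. For each $a\in B_i$, compute $Y_a=\sum_t(MQ^{-1}h_a)_{a_t}\,y_t$ within each batch. Let $\hat Y_a$ be the median over batches.
4. Set $B_{i+1}=\{a\in B_i:\hat Y_a\ge\max_{b\in B_i}\hat Y_b-10w\}$.

---

**Theorem 4.** *For every $k$-spread network, every $\beta\in[0,1]$, and every $T$, Algorithm 1 satisfies*

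$$R(T)\le C\,T\,\Psi\!\left(\frac{\tau^2\log(2NT)}T\right).$$

*For a general initial set, the same bound holds against the best arm of $B_1$, with $|B_1|$ replacing $N$ inside the logarithm.*

### 3.2 Regret Lower Bounds

In the following results, $\tau_0$ is a sufficiently large absolute constant. We begin with pure smoothing.

**Theorem 5.** *Let $\beta=0$ and $\tau\ge\tau_0$. For every $T$,*

$$R^*\ge c\min\{T,\ \sqrt{NT},\ \sqrt\tau\,T^{3/4}\}.$$

*The bound holds for the meta-path "user→arm→category→arm" on a network with $\sum_bM_{ab}^2\le12/N$ for every arm $a$.*

Equation (1) and Theorem 4 match this bound within a factor $C\log^{1/4}(2NT)$. Its third term is smaller than the other two exactly when $(N/k)^2<T<k^2$, and this window is empty for $k\le\sqrt N$. For such $k$, ignoring the network is minimax optimal up to a constant at every horizon.

The theorem also shows that small squared weights, the source of the gain in [16, Theorem 4], cannot alone improve (1) by more than a constant. Every stochastic row has squared norm at least $1/N$, and our hard networks are within a factor 12 of this minimum.

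Next we allow a self-weight.

**Theorem 6.** *Let $\tau\ge\tau_0$, $T\ge\tau^{10}$, and $k\ge T^2$. For every $\beta\in[0,1]$,*

$$R^*\ge\frac{c\,T\,\Psi(\tau^2/T)}{\sqrt{\log T}}.$$

Substituting $\beta=T^{-p}$ in Theorems 4 and 6 gives the following.

**Corollary 7.** *Fix $\tau\ge\tau_0$ and $p\ge0$. Let $\beta=T^{-p}$ and $\tau T^2\le N\le T^{O(1)}$. Then $R^*=\widetilde\Theta(T^{e(p)})$, where $e(p)$ is given by the table.*

| Range of $p$ | $e(p)$ | As $\beta$ increases |
|---|---|---|
| $p\ge1/2$ | $3/4$ | stays at $3/4$ |
| $2/5\le p\le1/2$ | $1-p/2$ | rises to $4/5$ |
| $1/4\le p\le2/5$ | $(2+p)/3$ | falls to $3/4$ |
| $0\le p\le1/4$ | $1-p$ | rises to $1$ |

In the second row, own scores mask the evidence shared among good arms. In the third, it becomes worthwhile to probe poor arms. In the fourth, the best arm may stand out through its own score alone.

Finally, the dependence on $\log N$ in Theorem 4 cannot be dropped.

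**Theorem 8.** *Let $\beta=0$. For all $N$, $k$, and $T$, we have $R^*\le C\tau^{2/3}T^{5/6}$. If $\tau\ge\tau_0$, $T\ge\tau^4$, and $\log_2k\ge4(\tau^2T)^{1/3}$, then also $R^*\ge c\,\tau^{2/3}T^{5/6}$.*

## 4 PROOFS OF THEOREMS AND LEMMAS

### 4.1 A Testing Lemma

Let $n_a$ be the number of plays of arm $a$. The laws of the interaction under mean vectors $f$ and $f'$ satisfy [6, Lemma 15.1]

$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})=\tfrac12\sum_a\mathbb E_f[n_a]\,(f(a)-f'(a))^2.\tag{3}$$

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma 9.** *Let $G_1,\dots,G_m$ be disjoint nonempty sets of arms, with $m\ge8$, and let $\mathcal E$ be a set of arms disjoint from them. Suppose that $f_0\le0$ everywhere, $f_0=0$ on each $G_i$, and $f_0\le-1/16$ on $\mathcal E$. Suppose also that, entrywise,*

$$|f_i-f_0-\delta\mathbf 1_{G_i}|\le\eta+\xi\mathbf 1_{\mathcal E}\qquad(i=1,\dots,m),$$

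*where*

$$\eta\le\delta/4,\qquad \xi\le1/16,\qquad \delta^2T/m+16\xi^2\delta T+\eta^2T\le1/12.\tag{4}$$

*Then every learner has regret at least $\delta T/8$ under one of $f_0,\dots,f_m$.*

*Proof.* We may assume that the regret under $f_0$ is at most $\delta T$. Then $\mathcal E$ is played at most $16\delta T$ times in expectation under $f_0$. Some $G_i$ is played at most $T/m$ times in expectation under $f_0$.

By (3), (4), and $(x+y+z)^2\le3(x^2+y^2+z^2)$, we get $\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_{f_i})\le1/8$. The total variation distance is therefore at most $1/4$.

By Markov's inequality, $G_i$ is played at most $T/2$ times with probability at least $3/4$ under $f_0$, and hence at least $1/2$ under $f_i$. Under $f_i$, each play outside $G_i$ costs at least $\delta-2\eta\ge\delta/2$. □

### 4.2 Proof of Theorem 5

**Network.** Let $q$ be the largest power of two with $q^2\le\min\{N/2,\tau\sqrt T\}$. Since $N\ge\tau\ge\tau_0$, we have $q\ge8$. Start with one arm for each point of the affine plane $\mathbb F_q^2$.

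Choose $q/2$ directions, and make each line in these directions a category. Add $\ell=\lceil4q/\tau\rceil\le q/2$ categories that contain every point. Put $\lambda=1+2\ell$, so that

$$8q/\tau\le\lambda\le3+8q/\tau.$$

Let $A_d$ be the operator that averages along lines of direction $d$, and let $A_*$ average over the whole plane. These are orthogonal projections, and $A_dA_{d'}=A_*$ for $d\ne d'$. Summing over the chosen directions, $\Pi=\sum_d(A_d-A_*)$ is thus an orthogonal projection with $\Pi A_*=0$. Its diagonal entries are $(q-1)/(2q)$ and its other entries are $\pm1/(2q)$.

The matrix $(\langle W_a,W_b\rangle)$ equals $q\Pi+(\lambda q^2/2)A_*$ and has constant diagonal $q/2+\ell\le q$. Hence

$$k_a\ge\frac{\lambda q}2,\qquad \bar S=A_*+\frac2{\lambda q}\Pi,\qquad \sum_b\bar S_{ab}^2=\frac1{q^2}+\frac{4\Pi_{aa}}{\lambda^2q^2}\le\frac3{q^2}.$$

Now replace each point by $\nu=\lfloor N/(2q^2)\rfloor\ge N/(4q^2)$ identical arms. Put the remaining arms, at least $N/2$ of them, into one new category. Every row sum is at least $\min\{\nu\lambda q/2,N/2\}\ge N/\tau$. Every row of $\bar S$ has squared norm at most $12/N$.

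**Instances.** Give the remaining arms score zero, and give all copies of a point the same score. On such scores, $\bar S$ acts as it did before copying. For each point $i$, define

$$g_i=\Big(q\Pi-\frac q2(I-A_*)\Big)e_i.$$

Its entries are $\pm\frac12+\frac1{2q}$, and $\bar Sg_i=\Pi e_i/\lambda$. This mean vector equals $\Delta=(q-1)/(2q\lambda)$ at $i$ and $\pm\Delta/(q-1)$ at every other point.

Scale $g_i$ down so that its peak mean is $\delta=\min\{\Delta,q/(8\sqrt T)\}$. Lemma 9 applies with $f_0=0$, $\mathcal E=\emptyset$, $\xi=0$, $m=q^2$, $\eta=\delta/(q-1)$, and $G_i$ the copies of point $i$.

Since $q^2\le\tau\sqrt T$, we have $\Delta\ge c\min\{1,\tau/q\}\ge c\min\{1,q/\sqrt T\}$. The regret is therefore at least $c\min\{T,q\sqrt T\}$. The bound $q^2\ge\frac14\min\{N/2,\tau\sqrt T\}$ finishes the proof. □

### 4.3 Proof of Theorem 6

**Network.** Take an integer $r\ge\tau$, let $n=r^2$, and take sign vectors $\sigma_1,\dots,\sigma_m\in\{\pm1\}^n$. Assume $m\le k$ and $8n\le N$. Let $\nu=\lfloor N/(4n)\rfloor\ge N/(8n)$.

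We use the meta-path "user→arm→tag→category→tag→arm". It realizes any nonnegative integer vectors $W_a$: join $a$ to each category through the required number of private tags. The categories are $(j,+)$ and $(j,-)$ for $j\le n$, and four more, labeled $1,2,3,4$. There are four kinds of arms.

| Kind | Number | $W_a$ |
|---|---|---|
| candidate $b$ | one for each $b\le m$ | $\sum_je_{(j,\sigma_{bj})}+re_1$ |
| filler | $\lceil2k\rceil$ | $re_1+re_2$ |
| carrier $(j,\pm)$ | $\nu$ for each $(j,\pm)$ | $re_{(j,\pm)}+re_3$ |
| sink | all others, at least $N/4$ | $re_3+re_4$ |

Candidates compete to be optimal, and carriers hold the scores that select the winner. Sinks make carriers costly to play. Fillers give the candidates their required spread.

All these vectors have squared norm $2n$, so $S_{ab}=\langle W_a,W_b\rangle/(2n)$. The row sum of a candidate satisfies

$$k\le k_b\le\frac{n\nu}{2r}+\frac{\lceil2k\rceil}2+m\le3k.$$

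Fillers have row sums at least $2k$. Carriers and sinks have row sums at least $N/8$. The network is therefore $k$-spread.

For $\omega\in\{\pm1\}^n$, let $g^\omega$ equal $\pm\omega_j$ on carriers $(j,\pm)$ and zero elsewhere. Its entries sum to zero, so

$$(\bar Sg^\omega)_a=\begin{cases}\alpha_a\langle\sigma_a,\omega\rangle/n&\text{if $a$ is a candidate},\\ \pm\nu\omega_j/(2k_a)&\text{if $a$ is a carrier }(j,\pm),\\ 0&\text{otherwise},\end{cases}\tag{5}$$

where $\alpha_a=n\nu/(2rk_a)$. The values on carriers have magnitude at most $1/n$. For candidates $a$ and $b$,

$$\frac\tau{48r}\le\alpha_a\le\frac\tau{8r},\qquad \frac{\alpha_a}{\alpha_b}\le3.\tag{6}$$

**Instances.** Suppose $\beta\le1/2$. Let $g_0$ be $-1$ on sinks and zero elsewhere. Then $f_0=Mg_0$ is nonpositive, is zero on candidates, and is at most $-1/16$ on carriers.

Let $\kappa=\max_{a\ne b}|\langle\sigma_a,\sigma_b\rangle|/n$, and choose $\delta>0$ with

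$$96\,\delta r/\tau\le1,\qquad 3\delta\kappa\le\beta.\tag{7}$$

For each candidate $i$, define

$$g_i=g_0+\frac{\delta}{(1-\beta)\alpha_i}\,g^{\sigma_i}+v_i,\qquad v_i(b)=-\frac{\delta\alpha_b}{\beta\alpha_i}\cdot\frac{\langle\sigma_b,\sigma_i\rangle}n\quad\text{for candidates }b\ne i.$$

The vector $v_i$ vanishes elsewhere, and we set $v_i=0$ if $\kappa=0$. The three summands have disjoint supports. By (6) and (7), $g_i\in[-1,1]^N$.

At each candidate $b\ne i$, the own-score term $\beta v_i(b)$ exactly cancels the carriers' contribution. Also $\|\bar Sv_i\|_\infty\le m/k$. Thus $f_i=Mg_i$ has the form required by Lemma 9, with $G_i=\{i\}$, $\mathcal E$ the carriers, and

$$\eta=m/k,\qquad \xi=96(\beta+1/n)\,\delta r/\tau.$$

**Parameters.** Put $\varepsilon=\tau^2/T\le\tau^{-8}$. We first fix a small absolute constant $c_1$. We then take $\tau_0$, and hence $T$, large enough.

*Case 1: $\beta\le T^{-1/2}$.* Here $\Psi(\varepsilon)\le3\varepsilon^{1/4}$. Choose a power of two $r$ with $\tau\sqrt T\le n<4\tau\sqrt T$. Let the $\sigma_i$ be the $m=n$ rows of a Hadamard matrix, so that $\kappa=0$. Then $r\ge\tau$, $m\le T$, and $8n\le N$. With $\delta=c_1\varepsilon^{1/4}$,

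$$\delta r/\tau\le2c_1,\qquad \delta^2T/m\le c_1^2,\qquad \xi\le384c_1T^{-1/2},\qquad \eta\le1/T.$$

Conditions (4) and (7) hold, so the regret is at least $c\,T\varepsilon^{1/4}$.

*Case 2: $T^{-1/2}<\beta<\varepsilon^{1/4}$.* Let

$$\psi=\min\{\sqrt{\beta\tau},\ \varepsilon^{1/5},\ (\varepsilon/\beta)^{1/3}\}.$$

Each of the three terms is at least $\varepsilon^{1/4}$, so $\Psi(\varepsilon)\le3\psi$. Set

$$m=T,\qquad r=\big\lceil\max\{\beta^{-1/2},\psi/\beta\}\big\rceil,\qquad \delta=\frac{c_1\psi}{\sqrt{\ln T}}.$$

We have $r\ge\varepsilon^{-1/8}\ge\tau$ and $n\le4\tau/\beta\le4\tau\sqrt T$, so the network is defined.

Hoeffding's inequality and a union bound over pairs give sign vectors with $\kappa\le2\sqrt{\ln T}/r$. Hence $3\delta\kappa\le6c_1\beta$. From $\psi\le\sqrt{\beta\tau}$ we get $\delta r/\tau\le2c_1$. This verifies (7) and $\xi\le1/16$.

Since $1/n\le\beta$,

$$\xi^2\delta T\le\frac{C\delta^3\beta^2r^2}{\varepsilon}\le\frac{4Cc_1^3\max\{\psi^3\beta,\ \psi^5\}}{\varepsilon}\le4Cc_1^3.$$

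Finally, $\delta^2T/m\le c_1^2$ and $\eta\le1/T\le\delta/4$. So (4) holds, and the regret is at least $c\,T\psi/\sqrt{\log T}$.

*Case 3: $\beta\ge\varepsilon^{1/4}$.* Here $\Psi(\varepsilon)\le3\beta$, and a simpler network suffices. Put all arms in one category, and take $g_0=0$ and $g_i=e_i$. Lemma 9 applies with $m=N\ge T^2$, $\delta=\beta$, $\eta=1/N$, $\mathcal E=\emptyset$, and $\xi=0$. The regret is at least $\beta T/8$. □

### 4.4 Proof of Lemma 3

Take any $g\in\mathbb R^N$ and let $\theta=\theta(g)$. Write $\|\cdot\|_\mu$ and $\|\cdot\|_\pi$ for the $L^2$ norms under $\mu$ and $\pi$.

The coordinates of $a\mapsto\Sigma^{-1/2}\phi_a$ are orthonormal in $L^2(\mu)$, and $\mathbb E_\mu[(Mg)_a\phi_a]=\Gamma\theta$. Applying Bessel's inequality to $g$ and to $Mg$ gives

$$\|g\|_\mu^2+u\|Mg\|_\mu^2\ge\theta^TK^{-1}\theta.$$

Since $\langle x_a,\theta\rangle=(Mg)_a-\beta g_a$, Cauchy–Schwarz gives

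$$\|g\|_\pi^2+s\|Mg\|_\pi^2\ge s'\sum_a\pi_a\langle x_a,\theta\rangle^2.$$

Adding these yields $g^TQg\ge\theta^TV_\pi\theta$. As $h_a^Tg=\langle x_a,\theta\rangle$ for all $g$, it follows that $h_a^TQ^{-1}h_a\le x_a^TV_\pi^{-1}x_a$.

Because $N/k_a\ge1$ and $\beta\le1/2$, the symmetric matrix $\Gamma$ satisfies $\Gamma\succeq\beta I+\Sigma/2$. By definition, $K\preceq\Sigma$ and $K\preceq\Gamma^{-1}\Sigma\Gamma^{-1}/u$. Therefore

$$\operatorname{tr}K\le\min\Big\{1,\frac1{u\beta^2}\Big\},\qquad K\preceq\frac2u\Gamma^{-1}\preceq\frac2{u\beta}I.\tag{8}$$

Since $V_\pi^{-1}\preceq K$ and $\|x_a\|\le\tau$, the second bound of the lemma follows.

For the first bound, let $X=\sum_a\pi_ax_ax_a^T$, and let $\lambda_j$ be the eigenvalues of $K^{1/2}XK^{1/2}$. First-order optimality of $\pi$ gives, for each $a\in B$,

$$x_a^TV_\pi^{-1}x_a\le\operatorname{tr}(XV_\pi^{-1})=\sum_j\frac{\lambda_j}{1+s'\lambda_j}\le\frac1{2\sqrt{s'}}\sum_j\sqrt{\lambda_j}.$$

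The last sum is the nuclear norm of $K^{1/2}X^{1/2}$. It is at most $\sqrt{\operatorname{tr}K\operatorname{tr}X}\le\tau\sqrt{\operatorname{tr}K}$. Now use (8) and $1/\sqrt{s'}\le s^{-1/2}+\beta$. □

### 4.5 Proof of Theorem 4

Regret never exceeds $2T$, so we may assume $\beta\le1/2$ and $T>L$. Gaps are measured against the best arm of $B_1$.

**Estimation.** Condition on the history before a phase. For an active arm $a$, put $z=Q^{-1}h_a$, so that $z^TQz\le w^2$. By (2), each batch has

$$\mathbb E Y_a=h_a^Tg-z^T\operatorname{diag}(\mu+\pi)g.$$

By Cauchy–Schwarz, the bias is at most $\sqrt2w$. Since $\mathbb E[y_t^2\mid a_t]\le2$, we also have $\operatorname{Var}Y_a\le2w^2$. Chebyshev's inequality gives $|Y_a-h_a^Tg|\le5w$ with probability at least $3/4$.

By Hoeffding's inequality, the median violates this bound with probability at most $e^{-L/8}$. So with probability at least $1-1/T$, all medians satisfy it in all completed phases. The complementary event adds at most 2 to the expected regret.

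On the good event, a maximizer of $h_a^Tg$ over $B_1$ is never eliminated. Every survivor of a phase then has gap at most $20w+2\beta$.

**Width.** Let $\varepsilon=\tau^2/s$ and suppose $\rho=\rho(s)<1$. Then $\tau/\sqrt s\le\rho^2$ and $u\ge s\rho$. At least one of the following holds:

- $\rho\ge\sqrt{\beta\tau}$, so $\tau\beta\le\rho^2$;
- $\rho\ge\varepsilon^{1/5}$, so $\tau/\sqrt u\le\sqrt{\varepsilon/\rho}\le\rho^2$;
- $\rho\ge(\varepsilon/\beta)^{1/3}$, so $\tau^2/(u\beta)\le\varepsilon/(\rho\beta)\le\rho^2$.

In each case Lemma 3 gives $w^2\le2\rho^2$. Since $\beta\le\rho$, survivors have gap at most $31\rho$. This is also true when $\rho=1$.

**Summation.** The function $\rho(s)$ is nonincreasing, and $s^{1/3}\rho(s)$ is nondecreasing. Hence the active arms in phase $i$ have gap at most $40\rho(2^i)$. Also $u\le2s\rho(s)$, and each uniform sample costs at most 2. A phase therefore costs at most $44Ls\rho(s)$.

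These bounds grow geometrically, and the last phase has $s\le2T/L$. Their sum is at most $CT\rho(T/L)$. The claim follows from $L\le C\log(2|B_1|T)$. □

### 4.6 Proof of Theorem 8

**Upper bound.** Bessel's inequality gives $\|\Sigma^{-1/2}\theta(g)\|\le1$. With $\beta=0$, it follows that

$$|f(a)-f(b)|\le\|\Sigma^{1/2}(x_a-x_b)\|.$$

Sudakov's inequality [12, Section 7.4] states that a finite set $\mathcal X$ in Euclidean space contains a $\zeta$-net whose log-cardinality is at most $C\zeta^{-2}(\mathbb E\max_{x\in\mathcal X}\langle Z,x\rangle)^2$, where $Z$ is standard Gaussian. For $\mathcal X=\{\Sigma^{1/2}x_a\}$, the expectation is at most $\tau\,\mathbb E\|\Sigma^{1/2}Z\|\le\tau$.

Take $\zeta=\tau^{2/3}T^{-1/6}$, and let $B_1$ be the arms of such a net. Then $\log(2|B_1|T)\le C(\tau^2T)^{1/3}$. Theorem 4 gives

$$R(T)\le\zeta T+C\sqrt\tau\,T^{3/4}(\tau^2T)^{1/12}=O(\tau^{2/3}T^{5/6}).$$

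**Lower bound.** Use the network of Section 4.3 with $r=\lceil(\tau^2T)^{1/6}\rceil\ge\tau$ and all $m=2^n\le k$ sign vectors. By symmetry, every $\alpha_a$ has the same value $\alpha$. Take the scores $g^\omega/2$ for $\omega\in\{\pm1\}^n$, and put $\delta=\alpha/2$.

By (5), candidate $\sigma$ has mean $\delta\langle\sigma,\omega\rangle/n$. Every other arm has mean at most $1/(2n)\le\delta/2$. Assign an arbitrary fixed sign vector to each non-candidate. The gap of any arm is then at least $\delta/2$ times the fraction of coordinates in which its sign vector differs from $\omega$.

Let $\omega^j$ be $\omega$ with coordinate $j$ flipped. This flip changes each candidate's mean by $2\delta/n$. It changes the means of carriers $(j,\pm)$ by at most $1/n$, and changes nothing else. By (6), the squared changes at any one arm sum over $j$ to at most $\tau^2/n^2$. Since $n^3\ge\tau^2T$, equation (3) gives

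$$\frac1n\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le\frac{\tau^2T}{2n^3}\le\frac12.$$

The average total variation distance is thus at most $1/2$.

In any round, the probabilities of playing a wrong $j$th sign under $\omega$ and under $\omega^j$ sum to at least $1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})$. Averaging over $\omega$ and $j$, the expected fraction of wrong signs is at least $1/4$. Some $\omega$ therefore has regret at least $\delta T/8\ge\tau T/(768r)\ge c\,\tau^{2/3}T^{5/6}$. □

## 5 RELATED WORK

We know of no earlier lower bound for this reward model in terms of its spread. Three lines of work are closest.

**Network-assisted bandits.** The reward model is due to Zhang, Xie, and Lui [16], who build on hLinUCB [13], factorUCB [14], and PathSim [10]. Spectral bandits [11] assume smoothness with respect to a graph Laplacian and bound regret through an effective dimension. Eldowa et al. [3] show that tree-structured similarity does not improve the worst-case adversarial rate under one-point feedback. Our results instead locate the range of spreads and horizons in which similarity does guarantee a gain.

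**Kernel bandits.** Algorithm 1 follows Camilleri, Katz-Samuels, and Jamieson [1] in combining elimination, regularized optimal design [5], and robust mean estimation. With the trace bound from Lemma 3, their approach of treating own scores as misspecification leads to the terms $\varepsilon^{1/4}+\sqrt{\beta\tau}$. Our uniform probes improve on this by using the fact that the same vector $g$ drives both parts of the reward.

The exponent $5/6$ also appears in the upper bound of Whitehouse, Wu, and Ramdas [15] for quadratic eigenvalue decay and bounded eigenfunctions. Ma and Scarlett [8] prove general kernel lower bounds in terms of information gain. Our hard instances must additionally arise from path counts and bounded scores.

**Misspecification and costly information.** Du et al. [2] and Lattimore, Szepesvári, and Weisz [7] use nearly orthogonal vectors to amplify small model errors. We borrow that idea in Case 2 of Theorem 6. Informative but poor arms, our carriers, appear in the sparse bandit lower bound of Hao, Lattimore, and Wang [4]. The two mechanisms interact in one network to produce the peak at $4/5$.

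Maran and Szepesvári [9] remove the amplification of model error under localized eigenvalue decay, which we do not assume. Our testing and hypercube arguments follow standard methods [6].

## 6 CONCLUSION

We determined what the spread of a static round-trip meta-path can guarantee. Without self-weight, a worst-case gain beyond constants requires spread above $\sqrt N$, and the resulting rate is $\sqrt\tau\,T^{3/4}$ up to logarithms. With self-weight, a long horizon, and a large catalog, the optimal exponent is non-monotone in $\beta$. For $\beta>0$, we have not determined the rate when $k<T^2$ or $T<\tau^{10}$. Time-varying networks are also outside our upper bounds.
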